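\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\nctd}{NCTD}
\DeclareMathOperator{\rtd}{RTD}
\DeclareMathOperator{\vc}{VCdim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inn}{int}
\newcommand{\calB}{\mathcal B}
\newcommand{\calC}{\mathcal C}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calX}{\mathcal X}
\newcommand{\bi}{\mathbf i}

\title{On Collusion-Free Teaching of Balls of Arbitrary Radius\\ in Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-clashing teaching dimension ($\nctd$) is the number of examples that a teacher needs in order to identify a concept without colluding with the learner.
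Khazaliya and Kuske proved that two examples suffice for the closed neighborhoods, that is, the balls of radius one, of a planar graph.
For balls of arbitrary radius, the best known bound is $615$, although their VC dimension is at most four. Chalopin, Chepoi, Mc~Inerney, and Ratel raised the problem of replacing it by a small constant.

We prove that six examples suffice for the class of all balls of any planar graph, even in the more restrictive model of recursive teaching.
We also construct, for every sufficiently large $r$, a planar graph whose balls of radius $r$ require four examples.
Hence the bound of two does not extend to all radii, and the optimal constant lies between four and six.
For the balls in graphs of treewidth at most $k$, we determine the optimal bound exactly: it is $k+1$.
In particular, three examples suffice for outerplanar and series-parallel graphs.
\end{abstract}

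\section{Introduction}

In machine teaching, the labeled examples that a learner receives are picked by a teacher who knows the target concept, and the cost of teaching is the number of these examples.
This cost is meaningful only if the two parties are prevented from using the examples as an arbitrary code.
The usual safeguard is the criterion of \citet{GM96}: a learner who has identified the target must keep its answer when further correctly labeled examples are added.
\emph{Non-clashing teaching}, due to \citet{KSZ19} and \citet{FKSSZ23}, uses the fewest examples among the batch models that meet this criterion.

Consider a concept class $\calC\subseteq 2^{\calX}$ on a finite domain $\calX$.
A \emph{teaching map} $T$ selects a set $T(C)\subseteq\calX$ for each $C\in\calC$, and the learner is told which elements of $T(C)$ lie in $C$.
Two distinct concepts $C,C'$ \emph{clash} if $T(C)\cup T(C')$ is disjoint from $C\triangle C'$, and $T$ is \emph{non-clashing} if no two concepts clash.
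The \emph{size} of $T$ is the largest value of $|T(C)|$, and $\nctd(\calC)$ is the least size of a non-clashing map.
Passing to a subclass cannot increase this parameter.

Our upper bounds also hold for the \emph{recursive teaching dimension} $\rtd$ of \citet{ZLHZ11}.
Say that $S\subseteq\calX$ \emph{isolates} a concept $C$ in a subclass $\calF\ni C$ if $C'\cap S\neq C\cap S$ for all $C'\in\calF\setminus\{C\}$.
Then $\rtd(\calC)$ is the least $k$ such that every nonempty subclass $\calF\subseteq\calC$ has a member that is isolated in $\calF$ by a set of size at most $k$ \citep{DFSZ14}.
Repeatedly removing such a member, and assigning its isolating set to it, produces a non-clashing map. Hence
\[
\nctd(\calC)\leq\rtd(\calC).
\]

\paragraph{Non-clashing teaching and VC dimension.}
The VC dimension $\vc(\calC)$ is the largest size of a set $S\subseteq\calX$ with $\{C\cap S: C\in\calC\}=2^S$.
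\citet{HWLW17} proved that $\rtd(\calC)\leq 39.3752\,d^2-3.633\,d$ for $d=\vc(\calC)$, and \citet{KSZ19} asked whether $\nctd(\calC)\leq d$ always holds.
An affirmative answer was announced by \citet{LL26}, but two later preprints \citep{HS26,Quad26} construct classes whose $\nctd$ is of order $d^2$.
In view of these constructions, a bound close to the VC dimension has to come from the structure of the particular class.

\paragraph{Teaching in graphs.}
All graphs in this paper are finite, simple, undirected, and unweighted.
For a vertex $v$ and an integer $r\geq0$, the \emph{ball} $B_r(v)$ is the set of vertices at distance at most $r$ from $v$.
We write $\calB_G$ for the class of all balls of $G$, on the domain $V(G)$, and $\calB_G^r$ for the subclass of balls of radius $r$. Balls that are equal as sets are the same concept.

\citet{CCMR24} initiated the study of $\nctd(\calB_G)$.
They proved a bound of two for trees, interval graphs, and cycles, and a bound of four for cacti (trees of cycles).
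They also showed that no constant bound is possible with positive examples alone, already for cycles, so we allow both labels throughout.
Algorithmic questions were pursued further by \citet{GKMR25} and \citet{BKM26}, and the related problem of sample compression for balls in sparse graphs by \citet{BHMR26}.

\paragraph{Balls of planar graphs.}
If $G$ has no $K_t$ minor, then $\vc(\calB_G)\leq t-1$ \citep{CEV07,BT15}.
For planar $G$, this gives $\vc(\calB_G)\leq4$, and the general quadratic bound yields $\nctd(\calB_G)\leq615$.
\citet{CCMR24} pointed out that it was unclear how to obtain a small constant instead.

Progress since then has concerned radius one.
\citet{BKM26} proved $\nctd(\calB^1_G)\leq5$ for planar $G$, and \citet{KK26} obtained the tight bound $\nctd(\calB^1_G)\leq2$.
The latter proof selects a vertex of degree at most five and uses the fact that this vertex lies in at most six concepts.
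For larger radii, every vertex may lie in arbitrarily many concepts.
The former paper lists $615$ as the best bound for all balls, and the latter records the problem as open.

\paragraph{Our results.}
Our main result, Theorem~\ref{thm:planar}, removes the restriction on the radius: every planar graph $G$ satisfies
\[
\nctd(\calB_G)\leq\rtd(\calB_G)\leq6 .
\]
Some increase over the constant two of \citet{KK26} is necessary.
By Theorem~\ref{thm:planarlow}, for every sufficiently large $r$ there is a planar graph $G$ with $\nctd(\calB_G^r)\geq4$.
We do not determine whether the optimal constant is four, five, or six.

For bounded treewidth, our upper and lower bounds meet.
For every $k\geq1$, the largest value of $\nctd(\calB_G)$ over graphs of treewidth at most $k$ is exactly $k+1$, and the same is true of $\rtd(\calB_G)$ (Theorems~\ref{thm:tw} and~\ref{thm:twlow}).
The general bound gives only $O(k^2)$ here.
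For $k=2$, this lowers the bound for cacti from four to three and extends it to all outerplanar and series-parallel graphs.

\paragraph{Organization of the paper.}
Section~\ref{subsec:planar} contains the upper bound for planar graphs, and Section~\ref{subsec:tw} the one for bounded treewidth.
Both lower bounds are proved in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} lists the remaining questions.

\section{Upper Bounds}\label{sec:upper}

In both parts of this section, we take an arbitrary nonempty family of balls and find one member that a few vertices isolate.

\subsection{Planar Graphs}\label{subsec:planar}

\begin{theorem}\label{thm:planar}
For every planar graph $G$, we have $\nctd(\calB_G)\leq\rtd(\calB_G)\leq6$.
\end{theorem}

Two of the six examples are the endpoints of an edge that leaves some ball.
Among the balls consistent with these two examples, the center determines the radius, so every further example is a question about the position of the center.
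Lemma~\ref{lem:curves} represents these questions by closed curves that pairwise cross at most twice, and Lemma~\ref{lem:four} shows that four such curves single out one of the centers.

An \emph{arrangement of pseudo-circles} is a finite family of simple closed polygonal curves on a sphere such that any two are disjoint or meet in exactly two points, where they cross, and no three have a common point.
The two open regions bounded by a curve are its \emph{sides}.
A curve \emph{separates} two points if they lie in different sides.

\begin{lemma}\label{lem:four}
Let $\Gamma$ be an arrangement of pseudo-circles, and let $P$ be a finite set of at least two points, none of which lies on a curve.
Suppose that every two points of $P$ are separated by a curve of $\Gamma$.
Then there are at most four sides whose intersection contains exactly one point of $P$.
\end{lemma}

We prepare the proof with one topological and one combinatorial claim.
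Two curves $a,b$ that cross at $p$ and $q$ divide the sphere into four open regions, called \emph{lenses}.
Each lens is the intersection of a side of $a$ with a side of $b$.
Its boundary consists of an arc of $a$ and an arc of $b$, which we call its \emph{bases}, and $p,q$ are its \emph{corners}.

\begin{claim}\label{cl:lens}
Under the assumptions of Lemma~\ref{lem:four}, either some side contains exactly one point of $P$, or there is a lens $L$ with $P\cap L\neq\emptyset$ such that every curve separating two points of $P\cap L$ also separates the corners of $L$.
\end{claim}

\begin{proof}
Let $D$ be inclusion-minimal among the sides that meet $P$. We may assume $|P\cap D|\geq2$.
If a curve is contained in $D$, then one of its sides is a proper subset of $D$. By minimality,
\begin{equation}\label{eq:minside}
\text{no curve separating two points of $P\cap D$ is contained in $D$.}
\end{equation}
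Such a curve exists and meets $D$, so it crosses the boundary $\partial D$.
Thus $D$ contains a lens that meets $P$ and has a base on $\partial D$.

Consider any lens $L=D_a\cap D_b$, where $D_a,D_b$ are sides of curves $a,b$, and let $\alpha\subseteq a$ be a base of $L$.
For a curve $c\notin\{a,b\}$ that does not separate the corners of $L$, let $D_c$ be the side of $c$ containing neither corner.
Such a curve meets each base of $L$ in zero or two points.
Conversely, a curve $c\notin\{a,b\}$ that meets $\alpha$ twice does not separate the corners.
In this case $D_a\cap D_c$ is a lens whose base on $a$ is the proper subarc of $\alpha$ between the two crossings. We call it a \emph{cap over $\alpha$}.
The pair $(L,\alpha)$ is \emph{tight} if $L$ meets $P$ and no cap over $\alpha$ meets $P\cap L$.

There is a tight pair with $L\subseteq D$: among the lenses in $D$ that meet $P$ and have a base on $\partial D$, take one for which this base is inclusion-minimal.
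Among all tight pairs $(L,\alpha)$ with $L\subseteq D$, now choose one with $L$ inclusion-minimal.
Write $L=D_a\cap D_b$, with bases $\alpha\subseteq a$ and $\beta\subseteq b$; neither curve needs to be $\partial D$.
Since $L\subseteq D_a$, tightness gives the following for every curve $e\notin\{a,b\}$ that does not separate the corners:
\begin{equation}\label{eq:tight}
\text{if $D_e$ meets $P\cap L$, then $e$ is disjoint from $\alpha$.}
\end{equation}

Suppose that a curve $c$ separates two points of $P\cap L$ but does not separate the corners.
Then $c\notin\{a,b\}$, the curve $c$ meets $L$, and $D_c$ meets $P\cap L$.
By~\eqref{eq:tight}, $c$ is disjoint from $\alpha$.
By~\eqref{eq:minside}, it is not contained in $L$, so it meets $\beta$ twice.
Hence the cap $D_b\cap D_c$ over $\beta$ meets $P\cap L$.

Among the caps over $\beta$ that meet $P\cap L$, choose one, $K=D_b\cap D_e$, whose base $\beta'\subseteq\beta$ is inclusion-minimal.
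By~\eqref{eq:tight}, the arc $\alpha$ avoids $e$, so it lies in the side of $e$ that contains the corners.
Thus $K$ is disjoint from $\alpha\cup\beta=\partial L$.
As $K$ is connected and meets $L$, we have $K\subseteq L$. The inclusion is proper because the closure of $K$ contains no corner of $L$.
Finally, a cap over $\beta'$, taken with respect to $K$, is a cap over $\beta$ with a base smaller than $\beta'$, so it does not meet $P\cap L$.
Therefore $(K,\beta')$ is tight, contrary to the choice of $L$.
\end{proof}

The second claim concerns families of subsets of a linearly ordered set.
For subsets $X,Y$, write $X<Y$ if every element of $X$ precedes every element of $Y$; this holds vacuously if one of them is empty.
Following \citet{KP19}, a family is \emph{ABA-free} if any two members $E,F$ satisfy $E\setminus F<F\setminus E$ or $F\setminus E<E\setminus F$.
Equivalently, there are no members $E,F$ and elements $u<v<w$ with $u,w\in E\setminus F$ and $v\in F\setminus E$.
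A family is \emph{ABAB-free} if there are no members $E,F$ and elements $u<v<w<z$ with $u,w\in E\setminus F$ and $v,z\in F\setminus E$.
The claim is a combinatorial version of a familiar fact about sweeping a pseudo-line arrangement: a cell that has just appeared is distinguished from all earlier cells by two pseudo-lines.

\begin{claim}\label{cl:aba}
Let $\calE$ be an ABA-free family of subsets of a nonempty finite ordered set $W$.
Suppose that, for every two elements of $W$, some member of $\calE$ contains exactly one of them.
Then $|E\setminus F|=1$ for some $E,F\in\calE\cup\{\emptyset,W\}$.
\end{claim}

\begin{proof}
Add $\emptyset$ and $W$ to $\calE$; the family stays ABA-free.
Call a pair $(E,F)$ of members \emph{late} if $E\setminus F\neq\emptyset$ and $F\setminus E<E\setminus F$. For instance, $(W,\emptyset)$ is late.
Give the $i$-th element of $W$ the weight $2^{-i}$, so that each element is heavier than all its successors together.
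Choose a late pair $(E,F)$ for which $D=E\setminus F$ has minimum total weight.

Suppose that $|D|\geq2$. Let $u<v$ be the first two elements of $D$, and let $H\in\calE$ contain exactly one of them.
Complementing all members and replacing $(E,F)$ by $(W\setminus F,W\setminus E)$ preserves all assumptions, so we may assume that $v\in H$ and $u\notin H$.
Put $X=H\setminus(E\cup F)$ and $Y=(E\cap F)\setminus H$. Then
\[
v\in H\setminus F=(D\cap H)\cup X,\qquad
u\in E\setminus H=(D\setminus H)\cup Y,
\]
and also $X\subseteq H\setminus E$ and $Y\subseteq F\setminus H$.

Assume first that neither $(H,F)$ nor $(E,H)$ is late.
Then $F\setminus H$ and $H\setminus E$ are nonempty, and
\[
H\setminus F<F\setminus H,\qquad E\setminus H<H\setminus E .
\]
Take $y\in F\setminus H$ and $x\in H\setminus E$.
Both come after $u$, so neither lies in $F\setminus E$. Hence $y\in Y$ and $x\in X$.
Now the first relation gives $x<y$ and the second gives $y<x$, a contradiction.

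Thus at least one of the two pairs is late. We show that then both are.
If $(H,F)$ is late, then some $x\in X$ precedes $u$, since otherwise $H\setminus F$ would be lighter than $u$, and hence lighter than $D$.
As $x\in H\setminus E$ and $u\in E\setminus H$, the pair $(E,H)$ is late.
If $(E,H)$ is late, then some $y\in Y$ precedes $v$, since otherwise $E\setminus H$ would be lighter than $\{u,v\}\subseteq D$.
As $y\in F\setminus H$ and $v\in H\setminus F$, the pair $(H,F)$ is late.

Consequently, both pairs are late, and $X$ and $Y$ are nonempty.
But lateness of $(H,F)$ gives $Y<X$, and lateness of $(E,H)$ gives $X<Y$.
This contradiction shows that $|D|=1$.
\end{proof}

The two claims are linked by the following known result on stabbed pseudo-disks.
It is one direction of Theorem~7 of \citet{AKP20}, and it goes back to the sweeping arguments of \citet{SH89} and \citet{ANPPSS04}.

\begin{proposition}[\citealp{AKP20}]\label{prop:akp}
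Let $S_1,\ldots,S_m$ be compact regions in the plane that are bounded by Jordan curves and have a common interior point.
Suppose that any two of the boundaries are disjoint or meet in exactly two points, where they cross.
Then every finite point set $Q$ has a linear order in which $\{Q\cap S_1,\ldots,Q\cap S_m\}$ is ABAB-free.
\end{proposition}

\begin{proof}[Proof of Lemma~\ref{lem:four}]
We may assume that Claim~\ref{cl:lens} provides a lens $L$. Let $a,b$ be its curves and $p,q$ its corners, and put $W=P\cap L$.
Let $\Gamma_L$ be the set of curves that separate two points of $W$, and let $\Gamma^*=\Gamma_L\cup\{a,b\}$.
Every curve of $\Gamma_L$ separates $p$ from $q$.

\smallskip\noindent\textbf{Ordering the points.}
Select a side $S_c$ of each $c\in\Gamma^*$ as follows: $S_a$ contains $L$, the side $S_b$ is disjoint from $L$, and $S_c$ contains $p$ for $c\in\Gamma_L$.
All four lenses of $a$ and $b$ contain points arbitrarily close to $p$ and to $q$.
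A point of $S_a\cap S_b$ close to $p$ lies in all selected sides.
A point of the opposite lens close to $q$ lies outside all their closures.
After sending the latter point to infinity, Proposition~\ref{prop:akp} applies to these closures.

Choose two auxiliary points $p',q'\notin P$, on no curve, in the lens that lies in $S_b$ and is disjoint from $S_a$.
Take $p'$ so close to $p$, and $q'$ so close to $q$, that
\[
p'\in S_c\quad\text{and}\quad q'\notin S_c\qquad\text{for all }c\in\Gamma_L .
\]
Put $Q=P\cup\{p',q'\}$ and $E_c=Q\cap S_c$, and order $Q$ so that $\{E_c:c\in\Gamma^*\}$ is ABAB-free.
A cyclic shift of the order preserves this property, so we may assume that $p'$ comes first.
We have $W=E_a\setminus E_b$ and $p',q'\in E_b\setminus E_a$. Therefore
\begin{equation}\label{eq:outside}
\text{neither $p'$ nor $q'$ lies between two elements of $W$.}
\end{equation}
We use ABAB-freeness in the following form, valid for any two members $E,F$ of the family:
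\begin{equation}\label{eq:between}
\text{if some element of $F\setminus E$ lies between $u,w\in E\setminus F$, then all of $F\setminus E$ does.}
\end{equation}

\smallskip\noindent\textbf{Alternations inside $W$.}
Suppose that $c,e\in\Gamma_L$ and that $u<v<w$ are elements of $W$ with $u,w\in E_e\setminus E_c$ and $v\in E_c\setminus E_e$. We show that
\begin{equation}\label{eq:shrink}
\text{$E_c\setminus E_e$ is a subset of $W$ and lies strictly between $u$ and $w$.}
\end{equation}
Let $z\in E_c\setminus E_e$. By~\eqref{eq:between}, we have $u<z<w$.
If $z\in E_b$, then $z\in E_b\setminus E_e$ lies between $u,w\in E_e\setminus E_b$. By~\eqref{eq:between}, so does $q'\in E_b\setminus E_e$, contrary to~\eqref{eq:outside}.
If $z\notin E_a$, then $z\in E_c\setminus E_a$ lies between $u,w\in E_a\setminus E_c$. Then so does $p'\in E_c\setminus E_a$, again contrary to~\eqref{eq:outside}.
Hence $z\in E_a\setminus E_b=W$, which proves~\eqref{eq:shrink}.

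\smallskip\noindent\textbf{Choosing the four sides.}
Consider the nonempty subsets of $W$ of the form $E_c\setminus E_e$ with $c,e\in\Gamma^*$; the set $W$ is one of them.
Let $W'$ be one whose first and last elements span the shortest interval of $Q$.
Then $W'$ is the set of points of $P$ in the intersection of two sides.
By~\eqref{eq:shrink} and the choice of $W'$, the family $\{E_c\cap W':c\in\Gamma_L\}$ is ABA-free.
Moreover, every two points of $W'$ are separated by a curve of $\Gamma_L$.
By Claim~\ref{cl:aba}, at most two further sides cut $W'$ down to a single point.
\end{proof}

Next, we obtain pseudo-circles from distances in a planar graph.
The curves are bisectors between a fixed vertex and each of the other vertices.
Two ingredients are known from the theory of Voronoi diagrams in planar graphs \citep{Cab19,GKMSW21}: bisectors are simple cycles, and a $K_{3,3}$ argument limits three sites to two Voronoi vertices.
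Since we need all the curves simultaneously in general position, we give a complete construction.

\begin{lemma}\label{lem:curves}
Let $G$ be a connected planar graph with $n\geq4$ vertices, and let $x\in V(G)$.
One can place $V(G)$ on a sphere and find an arrangement of pseudo-circles $(\gamma_s)_{s\in V(G)\setminus\{x\}}$ that avoids $V(G)$, such that the vertices in one side of $\gamma_s$ are exactly the vertices $v$ with $\dist(v,s)\leq\dist(v,x)$.
\end{lemma}

\begin{proof}
Add edges to $G$ to obtain a triangulation, and regard the sphere as the union of its faces, each a Euclidean triangle. Distances always refer to $G$.
Fix a bijection $\iota\colon V(G)\to\{0,\ldots,n-1\}$ with $\iota(x)=0$, and for $s,v\in V(G)$ put
\[
f_s(v)=4^{\,\iota(s)-n\dist(v,s)} .
\]
These positive numbers have the following properties, for all vertices $v$ and all $s\neq t$.
\begin{enumerate}
\item[(i)] One of $f_s(v),f_t(v)$ is more than three times the other, since their exponents differ modulo $n$.
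\item[(ii)] For $s\neq x$, we have $f_s(v)>f_x(v)$ if and only if $\dist(v,s)\leq\dist(v,x)$.
\item[(iii)] If $f_s(v)>f_t(v)$ and $v'$ is a neighbor of $v$ in $G$ that is closer to $s$, then $f_s(v')>f_t(v')$. Indeed, this step multiplies $f_s$ by $4^n$ and $f_t$ by at most $4^n$.
\end{enumerate}
Extend each $f_s$ affinely over every triangle, and let $\gamma_s=\{z:f_s(z)=f_x(z)\}$ for $s\neq x$.
By~(i), $\gamma_s$ contains no vertex, so its intersection with a triangle is empty or a segment joining two edges.
Thus $\gamma_s$ is a disjoint union of simple closed polygonal curves.

Properties (i)--(iii) survive any sufficiently small perturbation of the $n^2$ values $f_s(v)$.
After a generic such perturbation, any two of the sets $\gamma_s$ meet only in transversal crossings in the interiors of triangles, and no three have a common point.

For $S\subseteq V(G)$ and $s\in S$, define the open set
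\[
U_s^S=\{z: f_s(z)>f_t(z)\text{ for all }t\in S\setminus\{s\}\}.
\]
We claim that every point $z$ with $f_s(z)\geq f_t(z)$ for all $t\in S$ is joined to $s$ by a polygonal path that lies in $U_s^S$, except possibly for $z$ itself.
Write $z=\lambda_1u_1+\lambda_2u_2+\lambda_3u_3$ as a convex combination of the vertices of a triangle, and choose $i$ maximizing $\lambda_if_s(u_i)$. Then $\lambda_i>0$, and for $t\in S\setminus\{s\}$,
\[
3\lambda_if_s(u_i)\geq f_s(z)\geq f_t(z)\geq\lambda_if_t(u_i).
\]
By~(i), this forces $f_s(u_i)>f_t(u_i)$, so $u_i\in U_s^S$.
As the functions are affine on the triangle, the segment from $z$ to $u_i$ lies in $U_s^S$, except possibly for $z$.
Continue along a shortest $u_i$--$s$ path in $G$. Its vertices lie in $U_s^S$ by~(iii), and hence so do its edges.
This proves the claim.

For $S=\{s,x\}$, the claim shows that the complement of $\gamma_s$ has exactly two components, namely $U_s^S\ni s$ and $U_x^S\ni x$.
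Hence $\gamma_s$ is a single closed curve, and by~(ii) its side $U_s^S$ contains exactly the required vertices.

Finally, suppose that $\gamma_s$ and $\gamma_t$ have three common points $z_1,z_2,z_3$, and let $S=\{x,s,t\}$.
The functions $f_x,f_s,f_t$ agree at each $z_j$.
So each $z_j$ is joined to $x$, $s$, and $t$ through the pairwise disjoint sets $U_x^S$, $U_s^S$, and $U_t^S$, none of which contains $z_1$, $z_2$, or $z_3$.
The union of these nine polygonal paths is a graph drawn on the sphere with a $K_{3,3}$ minor, which is impossible.
Two closed curves cross an even number of times, so $\gamma_s$ and $\gamma_t$ are disjoint or cross exactly twice.
\end{proof}

We can now combine the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $\calF\subseteq\calB_G$ be nonempty.
If every member of $\calF$ is the vertex set of a component of $G$, then one vertex of a member isolates it.
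Otherwise, there is an edge $xy$ for which
\[
\calF'=\{B\in\calF: x\in B,\ y\notin B\}
\]
is nonempty.
It suffices to isolate some member of $\calF'$ in $\calF'$ by at most four vertices, since adding $x$ and $y$ then isolates it in $\calF$.
All members of $\calF'$ are balls of the component containing $x$, so we may assume that $G$ is connected.
We may also assume that $|V(G)|\geq4$ and $|\calF'|\geq2$, as the task is trivial otherwise.

For each $B\in\calF'$, fix a representation $B=B_r(v_B)$. Then
\[
\dist(v_B,x)\leq r<\dist(v_B,y)\leq\dist(v_B,x)+1,
\]
so $r=\dist(v_B,x)$.
Take the curves $\gamma_s$ of Lemma~\ref{lem:curves}.
For $s\neq x$, we have $s\in B$ if and only if $\dist(v_B,s)\leq\dist(v_B,x)$.
Therefore two balls $B,B'\in\calF'$ disagree on $s$ exactly when $\gamma_s$ separates $v_B$ from $v_{B'}$.

In particular, the centers $v_B$ are distinct, and every two are separated by a curve.
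By Lemma~\ref{lem:four}, there are sides of at most four curves $\gamma_s$ whose intersection contains exactly one center $v_B$.
The corresponding vertices $s$ isolate $B$ in $\calF'$.
\end{proof}

A graph with $n$ vertices has at most $n^2$ balls.
So a non-clashing map of size six can be found in polynomial time, by trying all sets of at most six vertices at each removal step.

\subsection{Graphs of Bounded Treewidth}\label{subsec:tw}

A graph of treewidth at most $k$ has no $K_{k+2}$ minor, so its balls have VC dimension at most $k+1$.
We prove the same bound for teaching.

\begin{theorem}\label{thm:tw}
For every graph $G$ of treewidth at most $k$, we have $\nctd(\calB_G)\leq\rtd(\calB_G)\leq k+1$.
\end{theorem}

The proof limits the reach of a ball at a separator vertex by means of a nearest negative example, a device used for sample compression by \citet{BHMR26}.
An extremal choice of the separator and of the ball lets us complete these negative examples with a single positive one.

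\begin{proof}
Take a rooted tree decomposition of width at most $k$.
For a node $\tau$, let $X_\tau$ be the intersection of its bag with the bag of its parent, where $X_\tau=\emptyset$ at the root.
By discarding redundant nodes and introducing vertices one at a time, we may assume that the bag of $\tau$ consists of $X_\tau$ and exactly one further vertex $u_\tau$. In particular, $|X_\tau|\leq k$.
Let $I_\tau$ be the set of vertices $u_\sigma$ with $\sigma$ in the subtree rooted at $\tau$.
Every path from $I_\tau$ to $V(G)\setminus I_\tau$ meets $X_\tau$.

For $X,B\subseteq V(G)$, let $\inn_X(B)$ be the union of all balls that have a center in $X$ and are contained in $B$.
Let $B=B_r(v)$ and $s\in B$. If $w$ lies on a shortest $v$--$s$ path, then $s\in B_{r-\dist(v,w)}(w)\subseteq B$. Hence
\begin{equation}\label{eq:sep}
\text{if exactly one of $v,s$ lies in $I_\tau$, then $s\in\inn_{X_\tau}(B)$.}
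\end{equation}

\smallskip\noindent\textbf{Choosing the ball.}
Let $\calF\subseteq\calB_G$ be nonempty, and fix a center for each of its members.
Call $B\in\calF$ \emph{local at $\tau$} if its center lies in $I_\tau$ and $B\neq\inn_{X_\tau}(B)$.
Every member is local at the root.
Let $\tau$ be a deepest node at which some member is local, and write $X=X_\tau$ and $u=u_\tau$.

Suppose that $B$ is local at $\tau$.
Either its center is $u$, or its center lies in $I_\sigma$ for a child $\sigma$ of $\tau$.
In the second case, $B$ is not local at $\sigma$, so $B=\inn_{X_\sigma}(B)$, where $X_\sigma\subseteq X\cup\{u\}$. In both cases,
\begin{equation}\label{eq:local}
B=\inn_X(B)\cup\inn_{\{u\}}(B).
\end{equation}
Let $J$ be inclusion-minimal among the sets $\inn_X(B)$ with $B$ local at $\tau$.
Then fix an inclusion-maximal $B$ among the members that are local at $\tau$ and satisfy $\inn_X(B)=J$.

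\smallskip\noindent\textbf{Choosing the examples.}
Let $s$ be a vertex of $B\setminus J$ farthest from $u$. By~\eqref{eq:sep}, $s\in I_\tau$.
For each $w\in X$ whose component in $G$ is not contained in $B$, let $n_w$ be a vertex outside $B$ nearest to $w$.
These are at most $k+1$ vertices in total.

Suppose that $B'\in\calF$ agrees with $B$ on all of them.
A ball that is centered at $w\in X$ and contained in $B'$ is also contained in $B$: either it misses $n_w$, or the whole component of $w$ lies in $B$.
Thus $\inn_X(B')\subseteq J$, and so $s\in B'\setminus\inn_X(B')$.
By~\eqref{eq:sep}, the center of $B'$ lies in $I_\tau$.
Hence $B'$ is local at $\tau$, and the choice of $J$ gives $\inn_X(B')=J$.

By~\eqref{eq:local} applied to $B'$, we have $s\in\inn_{\{u\}}(B')$.
So $B'$ contains $B_{\dist(u,s)}(u)$, which contains $B\setminus J$ by the choice of $s$.
Therefore $B'\supseteq B$, and the maximality of $B$ gives $B'=B$.
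The chosen vertices thus isolate $B$ in $\calF$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that the constant in Theorem~\ref{thm:planar} cannot be lowered below four, even for a single radius, and that Theorem~\ref{thm:tw} is tight.

\begin{theorem}\label{thm:planarlow}
For every sufficiently large integer $r$, there is a connected planar graph $G$ with $\nctd(\calB_G^r)\geq4$.
\end{theorem}

Both constructions use the following two counting observations.
The first is a variant of the degree bound of \citet{KSZ19}. We write $[m]=\{1,\ldots,m\}$.

\begin{lemma}\label{lem:count}
Let $T$ be a non-clashing map of size at most $k$ for a class $\calC\subseteq2^{\calX}$.
\begin{enumerate}
\item[(a)] Let $(C_{\bi})_{\bi\in[m]^d}$ be distinct concepts of $\calC$, let $j\in[d]$, and let $Z\subseteq\calX$.
Suppose that $C_{\bi}\triangle C_{\bi'}\subseteq Z$ whenever $\bi$ and $\bi'$ differ only in coordinate $j$.
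Then $T(C_{\bi})$ meets $Z$ for all but at most $m^{d-1}$ indices $\bi$.
\item[(b)] Let $\calC_1,\ldots,\calC_n\subseteq\calC$ have at most $N$ concepts each, and let $Z_1,\ldots,Z_n\subseteq\calX$ be pairwise disjoint, where $n\geq2kN+2$.
Then there are $t\neq t'$ such that $T(C)\cap Z_{t'}=\emptyset$ for all $C\in\calC_t$, and $T(C)\cap Z_t=\emptyset$ for all $C\in\calC_{t'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), fix all coordinates other than $j$. Among the resulting $m$ concepts, two whose teaching sets both miss $Z$ would clash.
For (b), the teaching sets of $\calC_t$ together meet at most $kN$ of the sets $Z_{t'}$.
So at most $nkN<\binom n2$ pairs $\{t,t'\}$ are excluded.
\end{proof}

Each of our graphs consists of a connected \emph{core} and long pendant paths, called \emph{tails}, attached at some vertices of the core. The attachment vertex is not counted as part of the tail.
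For a ball $B_r(v)$ centered in the core, the \emph{reach} at a core vertex $z$ is $r-\dist(v,z)$.
If the reach at $z$ is $\rho\geq0$, then the ball contains the first $\rho$ vertices of the tail at $z$ and no others, or the whole tail if it has at most $\rho$ vertices.

\paragraph{The construction.}
Let $m=11$ and $n=12m^3+2$. Start with vertices $a$, $b$, and $c_1,\ldots,c_n$.
For each $t\in[n]$, take two copies $Q_t^1,Q_t^2$ of the square grid on $\{0,\ldots,2m\}^2$.
In each copy, join the corners $(0,0)$, $(2m,0)$, and $(0,2m)$ to $a$, $b$, and $c_t$, respectively, by new paths of length $2m$, called \emph{links}.
Let $w_t$ be the corner $(0,2m)$ of $Q_t^1$.
Attach a pendant path of length $4m$ to every grid vertex; these paths serve only to equalize the radii.
This completes the core.

Let $R$ be any integer at least the diameter of the core, and put $r=R+8m$.
Obtain $G$ by attaching a tail of length $R+2m$ at $a$, at $b$, at each $c_t$, and at each $w_t$.

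The graph $G$ is planar.
Indeed, ignore the pendant paths and contract each grid to a vertex.
Put $a$ and $b$ at the poles of a sphere, and put $Q_1^1,c_1,Q_1^2,Q_2^1,c_2,Q_2^2,\ldots$ along the equator in this order.
The links can then be drawn along meridians and the equator.
Each contracted grid has degree three, and its three corners lie on its outer face, so it can be expanded again, after a reflection if necessary.

The idea is that most balls spend one example on each of the three directions $a$, $b$, and $c_t$.
For a ball centered at $Q_t^2$, the third example must be negative in order to exclude the corresponding ball at $Q_t^1$.
It then fails to exclude the corresponding ball at $Q_{t'}^2$.

\begin{proof}[Proof of Theorem~\ref{thm:planarlow}]
For $t\in[n]$, $\sigma\in\{1,2\}$, and $(i,j,\ell)\in[m]^3$, let $v$ be the vertex $(m-i+j,\,m-i+\ell)$ of $Q_t^\sigma$.
Let $B_t^\sigma(i,j,\ell)$ be the ball of radius $r$ whose center lies on the pendant path of $v$, at distance $4m-j-\ell$ from $v$.

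\smallskip\noindent\textbf{The reaches.}
Among the paths from $v$ that traverse one link, the shortest ones to $a$, $b$, and $c_t$ have lengths
\[
4m-2i+j+\ell,\qquad 4m-j+\ell,\qquad 4m+j-\ell .
\]
These are less than $6m$, and any other path from $v$ to these vertices traverses at least three links.
So these are the distances from $v$, and the reaches of $B_t^\sigma(i,j,\ell)$ at $a,b,c_t$ are $R+2i$, $R+2j$, $R+2\ell$.
In particular, the ball contains the whole core.

For every $t'\in[n]$, the distances from $a,b,c_{t'}$ to $w_{t'}$ are $4m,6m,2m$, and the distances from $a,b$ to $c_{t'}$ are $6m,8m$.
If $\sigma=1$, then $w_t$ lies on a shortest path from $v$ to $c_t$.
If $\sigma=2$, then every path from $v$ to $w_t$ passes through $a$, $b$, or $c_t$.
For $t'\neq t$, every path from $v$ to $c_{t'}$ or $w_{t'}$ passes through $a$ or $b$.
Since any two of $2i,2j,2\ell$ differ by less than $2m$, we obtain the following table.
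\[
\begin{array}{c|ccccccc}
\text{vertex}& a & b & c_t & w_t\ (\sigma=1) & w_t\ (\sigma=2) & c_{t'} & w_{t'}\\ \hline
\text{reach}-R & 2i & 2j & 2\ell & 2\ell+2m & 2\ell-2m & 2i-6m & 2i-4m
\end{array}
\]
All these reaches are nonnegative, as $R\geq8m$.
The table shows that the balls $B_t^\sigma(i,j,\ell)$ are pairwise distinct, and that such a ball contains the whole tail at $w_t$ exactly when $\sigma=1$.

\smallskip\noindent\textbf{Finding a clash.}
Suppose that $T$ is a non-clashing map of size at most three for $\calB_G^r$.
Let $\calC_t$ consist of the $2m^3$ balls $B_t^\sigma(i,j,\ell)$, and let $Z_t$ be the union of the tails at $c_t$ and $w_t$.
Fix $t\neq t'$ as in Lemma~\ref{lem:count}(b).

Let $Z^a_t$ be the union of the tail at $a$ and all sets $Z_{t''}$ with $t''\neq t$, and let $Z^b$ be the tail at $b$.
The sets $Z^a_t$, $Z^b$, and $Z_t$ are pairwise disjoint.
By the table, changing only $i$ changes $B_t^\sigma(i,j,\ell)$ only within $Z^a_t$, and changing only $j$ changes it only within $Z^b$.
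For $\sigma=1$, changing only $\ell$ changes it only within the tail at $c_t$.

Call $(i,j,\ell)$ \emph{good for $t$} if
\begin{itemize}
\item $T(B_t^1(i,j,\ell))$ meets $Z^a_t$, $Z^b$, and the tail at $c_t$, and
\item $T(B_t^2(i,j,\ell))$ meets $Z^a_t$ and $Z^b$.
\end{itemize}
Define triples good for $t'$ in the same way.
By Lemma~\ref{lem:count}(a), each of the five requirements fails for at most $m^2$ triples.
As $10m^2<m^3$, some triple is good for both $t$ and $t'$. Fix it and omit it from the notation.

The set $T(B_t^1)$ has no room for a vertex of the tail at $w_t$.
Since $B_t^2\subsetneq B_t^1$ and their difference lies in that tail, $T(B_t^2)$ contains a vertex of $Z_t\setminus B_t^2$.
Its other two vertices lie in $Z_t^a$ and $Z^b$.
So $T(B_t^2)$ misses $Z_t\cap B_t^2$, and it misses $Z_{t'}$ by the choice of $t$ and $t'$.
Symmetrically, $T(B_{t'}^2)$ misses $Z_{t'}\cap B_{t'}^2$ and $Z_t$.

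By the table, $B_t^2$ and $B_{t'}^2$ agree outside $Z_t\cup Z_{t'}$.
The first of these balls has the larger reach at $c_t$ and $w_t$, and the second has the larger reach at $c_{t'}$ and $w_{t'}$. Hence
\[
B_t^2\,\triangle\, B_{t'}^2\subseteq(Z_t\cap B_t^2)\cup(Z_{t'}\cap B_{t'}^2).
\]
Neither teaching set meets the right-hand side, so the two balls clash, a contradiction.
\end{proof}

For bounded treewidth, a simpler construction suffices.

\begin{theorem}\label{thm:twlow}
For every $k\geq1$, there is a graph $G$ of treewidth at most $k$ with $\nctd(\calB_G)\geq k+1$.
\end{theorem}

\begin{proof}
Let $m=2k+1$ and $n=2km^k+2$.
Take vertices $a_1,\ldots,a_k$ and $c_1,\ldots,c_n$, and join each $c_t$ to $a_k$ by a new path of length $m$.
For $t\in[n]$ and $\bi=(i_1,\ldots,i_k)\in[m]^k$, add a vertex $v_{t,\bi}$.
Join it to each $a_j$ with $j<k$ by a new path of length $4m-i_j$, and to $c_t$ by a new path of length $3m-i_k$. We call these paths \emph{spokes}; each has length at least $2m$.
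This is the core, and we let $R$ be its diameter.
Attach a tail of length $R+m$ at every $a_j$ and every $c_t$.
Deleting $a_1,\ldots,a_{k-1}$ from the resulting graph $G$ leaves a tree, so $G$ has treewidth at most $k$.

Let $B_{t,\bi}$ be the ball of radius $R+4m$ centered at $v_{t,\bi}$.
A path from $v_{t,\bi}$ to some $a_j$ or $c_{t'}$ traverses either one spoke, and then has length less than $5m$, or at least three spokes, and then has length at least $6m$.
Hence the reach of $B_{t,\bi}$ is $R+i_j$ at $a_j$ for every $j\in[k]$, it is $R+m+i_k$ at $c_t$, and it is $R-m+i_k$ at $c_{t'}$ for $t'\neq t$.
Let $Z_t$ be the tail at $c_t$.
The ball $B_{t,\bi}$ contains the core and all of $Z_t$, but not all of any other $Z_{t'}$. These balls are therefore pairwise distinct.

Suppose that $T$ is a non-clashing map of size at most $k$.
Apply Lemma~\ref{lem:count}(b) to the classes $\calC_t=\{B_{t,\bi}:\bi\in[m]^k\}$ to obtain $t\neq t'$.
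For $j<k$, changing only $i_j$ changes $B_{t,\bi}$ only within the tail at $a_j$.
Changing only $i_k$ changes it only within the union of the tail at $a_k$ and the sets $Z_{t''}$ with $t''\neq t$.
These $k$ sets are pairwise disjoint and disjoint from $Z_t$.
By Lemma~\ref{lem:count}(a), for all but at most $km^{k-1}$ indices $\bi$, the set $T(B_{t,\bi})$ meets each of them, and hence misses $Z_t$.
The same holds for $t'$.

Since $2km^{k-1}<m^k$, there is an index $\bi$ for which both $T(B_{t,\bi})$ and $T(B_{t',\bi})$ miss $Z_t\cup Z_{t'}$.
The two balls agree outside this set, so they clash, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The balls of a planar graph, of all radii together, can be taught without collusion using six examples, and four are sometimes necessary.
For graphs of treewidth at most $k$, the exact worst case is $k+1$.

The main remaining question is whether $\nctd(\calB_G)\leq4$ for all planar graphs, which would match both Theorem~\ref{thm:planarlow} and the bound on the VC dimension.
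Our proof retains only the crossing pattern of the bisectors, and an improvement might exploit the additional relations between the bisectors of adjacent vertices.
It would also be useful to know the smallest radius at which the bound of two of \citet{KK26} fails.

The first step in the proof of Theorem~\ref{thm:planar} uses unit edge lengths, so it does not cover weighted planar graphs.
Finally, for $K_t$-minor-free graphs, Theorem~\ref{thm:twlow} gives a lower bound of $t-1$, while the general upper bound is $O(t^2)$.
We ask whether a linear bound holds.

\end{document}
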